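# The Size of Optimal Query Strategies Under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The matrix mechanism answers a workload of linear queries by sending other queries, the strategy, to the Laplace mechanism. A strategy may contain any number of queries. We ask how many the best one needs.

We show that on a domain of size $n$ every optimal strategy uses at most $5n$ queries, where earlier bounds were quadratic. In fact any strategy can be cut down to $5n$ of its own queries, by reweighting alone, with no increase in sensitivity or total error.

For workloads of rank $k$ we determine the worst-case size of an optimal strategy up to a constant factor: it is $\Theta(\min\{n,\,k^2\log k\})$. If the error may exceed the optimum by a factor $1+\eta$, the same bound is tight with $\log\min\{k,1/\eta\}$ in place of $\log k$.

## 1. Introduction

The matrix mechanism of Li, Hay, Rastogi, Miklau and McGregor [11] separates the queries an analyst wants from the queries that are asked. The first set is the *workload* and the second is the *strategy*. The strategy is answered with Laplace noise scaled to its sensitivity, and the workload answers are recovered by least squares.

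Two effects compete when a query is added to a strategy. The extra answer can only help the least squares estimate, but the extra query also consumes sensitivity. It is not obvious where the balance lies, or even that an optimal strategy exists.

Methods that search for a strategy must settle this in advance. The rank-constrained semidefinite program of [11] takes the number of queries $m$ as an input. Its authors state, without proof, that $m=n^2$ suffices when the workload has coefficients in $\{-1,0,1\}$ and the domain has size $n$. Later methods choose $m$ heuristically, close to the rank of the workload [20] or a little above $n$ [15].

Under $(\epsilon,\delta)$-differential privacy the question is easy. There sensitivity is measured in $L_2$, so a strategy can be rotated and projected freely, and a workload of rank $k$ needs exactly $k$ queries. Under $\epsilon$-differential privacy sensitivity is measured in $L_1$, and neither operation is free.

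In this work we determine the size of optimal strategies under $\epsilon$-differential privacy. We first show that a strategy using more than $5n$ queries is not even locally optimal: a small change in the weights of its rows lowers the error and leaves the sensitivity unchanged. Hence optimal strategies exist, and the program of [11] loses nothing by taking $m=5n$. The same argument gives an efficient procedure for pruning a given strategy.

We then show that an optimal strategy for a workload of rank $k$ uses $O(k^2\log k)$ queries, however large the domain. Lastly, we prove a lower bound that matches the smaller of these two bounds, including the logarithm. Thus there are workloads of $k$ queries for which the best strategy asks on the order of $k^2\log k$ others.

Section 2 gives background and states the main theorem. Sections 3 and 4 bound the size in terms of the domain and the rank, and Section 5 proves the lower bound. Section 6 discusses related work.

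## 2. Background

We write $|v|$ for the Euclidean norm of a vector, and $\|X\|$ and $\langle X,Y\rangle$ for the Frobenius norm and inner product. The transpose of $X$ is $X^t$ and its pseudo-inverse is $X^+$. We set $\ln_+ t=\max\{0,\ln t\}$, with $\ln_+0=0$.

### 2.1 Strategies and their error

The database is a vector $x$ of $n$ counts. A workload $W$ and a strategy $A$ are real matrices with $n$ columns and one query per row. The strategy *supports* $W$ if each row of $W$ is a linear combination of rows of $A$. As in [13], we do not require $A$ to have full rank.

The *load* of column $j$ is $\sum_i|a_{ij}|$, and the *sensitivity* $\Delta_A$ is the largest load. The mechanism adds independent Laplace noise of scale $\Delta_A/\epsilon$ to $Ax$ and multiplies the result by $B=WA^+$. Its total mean squared error is
$$\mathrm{TotalError}_A(W)=\frac{2}{\epsilon^2}\,\Delta_A^2\,\|B\|^2 .$$

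The matrix $B$ is the unique solution of $BA=W$ of least norm. We denote its columns by $b_1,\dots,b_m$ and say that query $i$ is *used* if $b_i\neq0$. Unused queries can be deleted at no cost.

Scaling $A$ does not change the error. The infimum of the total error is therefore $2\,\mathrm{Opt}(W)/\epsilon^2$, where
$$\mathrm{Opt}(W)=\inf\{\|B\|^2 : BA=W,\ \Delta_A\le1\}$$
and $A$ may have any number of rows.

### 2.2 The geometry of a strategy

Let $w_1,\dots,w_n$ be the columns of $W$. A matrix $A$ with $BA=W$ and $\Delta_A\le1$ exists exactly when every $w_j$ lies in the convex hull of $\pm b_1,\dots,\pm b_m$.

**Definition 2.1 (Cover).** A *cover* of a set is a finite list of vectors $b_i$ such that the convex hull of the $\pm b_i$ contains the set. Its *cost* is $\sum_i|b_i|^2$.

So $\mathrm{Opt}(W)$ is the least cost of a cover of the columns of $W$, and the length of the cover is the number of queries. The vectors $b_i$ of a strategy lie in the column space of $W$, which we identify with $\mathbb R^k$ when $W$ has rank $k$.

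**Example 1.** The columns of $W$ cover themselves at cost $\|W\|^2$. This is the identity strategy. The ball of radius $r$ in a space of dimension $q$ is covered by $q$ orthogonal vectors of length $r\sqrt q$, at cost $q^2r^2$.

### 2.3 The size problem

**Definition 2.2 (Strategy size).** For $\eta\ge0$, let $\mathrm{Size}_\eta(k,n)$ be the least $m$ with the following property. Every workload with $n$ columns and rank at most $k$ has a strategy with at most $m$ queries whose total error is within a factor $1+\eta$ of the optimum.

**Theorem 1 (Size of optimal strategies).** *For all $2\le k\le n$ and $0\le\eta\le 1/2$,*
$$\mathrm{Size}_\eta(k,n)=\Theta\Big(\min\big\{n,\ k^2\log\min\{k,1/\eta\}\big\}\Big),$$
*with absolute implied constants. In particular, $\mathrm{Size}_0(k,n)=\Theta(\min\{n,k^2\log k\})$.*

The upper bounds are Theorems 2, 4 and 5. The lower bound is proved in Section 5.

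## 3. Size and the Domain

In this section we change only the weights of a strategy's queries. A *reweighting* of $A$ is a matrix $\mathrm{diag}(t)A$ with all $t_i\ge0$.

### 3.1 Reweighting a strategy

Fix $W$ and a supporting strategy $A$ with $m$ rows. Let $B=WA^+$, and let $P=AA^+$ be the orthogonal projection onto the column space of $A$. Then $PA=A$, $BP=B$ and $\mathrm{trace}(P)\le n$. For $d\in\mathbb R^m$ write $D=\mathrm{diag}(d)$.

**Lemma 1 (Error after reweighting).** *If $\max_i|d_i|\le\theta\le1/25$, then $A'=(I+D)A$ satisfies*
$$\|WA'^+\|^2\le\|B\|^2-2\sum_i d_i|b_i|^2-(1-5\theta)\|BD\|^2+4\|BDP\|^2 .$$

*Proof.* Let $Y=BD(I-2P)$ and $B'=B+Y(I+D)^{-1}$. Since $YA=-BDA$,
$$B'A'=B(I+D)A+YA=W.$$
It is therefore enough to bound $\|B'\|^2$. Using $(I+D)^{-1}=I-D+D^2(I+D)^{-1}$, we get
$$\|B'\|^2=\|B\|^2+2\langle B,Y\rangle-2\langle BD,Y\rangle+2\langle BD^2(I+D)^{-1},Y\rangle+\|Y(I+D)^{-1}\|^2 .$$

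Because $BP=B$, we have $\langle B,Y\rangle=-\sum_i d_i|b_i|^2$. Also $\langle BD,Y\rangle=\|BD\|^2-2\|BDP\|^2$. The matrix $I-2P$ is orthogonal, so $\|Y\|=\|BD\|$. The last two terms therefore total at most
$$\Big(\frac{2\theta}{1-\theta}+\frac1{(1-\theta)^2}\Big)\|BD\|^2\le(1+5\theta)\|BD\|^2 .$$
Adding these up gives the claim. ∎

**Example 2.** Let $n=1$ and $W=[1]$, and let $A$ ask this query twice with weight $1/2$. Then $B=[1\ \ 1]$. Taking $d=(\theta,-\theta)$ preserves the load and gives $BDP=0$. The cost falls from $2$ to $2/(1+\theta^2)$.

A large strategy need not contain duplicates, but it always has a direction in which $BDP$ is small.

**Lemma 2 (A redundant direction).** *Every subspace $V\subseteq\mathbb R^m$ of dimension $q\ge1$ contains a vector $d\ne0$ with $\|BDP\|^2\le\frac nq\|BD\|^2$.*

*Proof.* If $BD=0$ for some nonzero $d\in V$, take that vector. Otherwise the matrices $BD$, for $d\in V$, form a space of dimension $q$. It lies in the span of the orthonormal matrices $X_i=b_ie_i^t/|b_i|$, where $i$ ranges over the used queries.

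On that span, the nonnegative quadratic form $X\mapsto\|XP\|^2$ has trace $\sum_i\|X_iP\|^2=\sum_i P_{ii}\le n$. Its least eigenvalue on a subspace of dimension $q$ is thus at most $n/q$. ∎

### 3.2 Pruning without loss

**Theorem 2 (Linear size).** *Let $A$ support $W$.*

1. *If $A$ uses more than $5n$ queries, some reweighting of $A$ has the same loads and strictly smaller total error.*
2. *Some reweighting $A'$ of $A$ supports $W$, has at most $5n$ nonzero rows, increases no load, and satisfies $\|WA'^+\|\le\|WA^+\|$.*
3. *$W$ has an optimal strategy, and every optimal strategy uses at most $5n$ queries.*

*Proof.* For part 1, let $V$ consist of the vectors $d$ that vanish on unused queries and satisfy $\sum_i d_i|a_{ij}|=0$ for each column $j$. Its dimension $q$ exceeds $4n$. Take $d\in V$ from Lemma 2, and note that $BD\ne0$.

Choose the sign of $d$ so that $\sum_i d_i|b_i|^2\ge0$. Scale it so that $\theta=\max_i|d_i|$ satisfies $\theta\le1/25$ and $5\theta<1-4n/q$. Then $(I+D)A$ has the same loads as $A$, and by Lemma 1 it has smaller error.

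For part 2, discard the zero rows of $A$. Consider all pairs $(t,B')$ such that $t\ge0$, the reweighting $\mathrm{diag}(t)A$ increases no load, $B'\mathrm{diag}(t)A=W$, and $\|B'\|\le\|B\|$. They form a nonempty compact set, so some pair minimizes $\|B'\|$. By part 1 its strategy uses at most $5n$ queries. Set the other weights to zero.

For part 3, part 2 lets us restrict the infimum defining $\mathrm{Opt}(W)$ to matrices $A$ with $5n$ rows. By Example 1 we may also require $\|B\|\le\|W\|$. The infimum is then over a compact set and is attained. The bound on every optimal strategy follows from part 1. ∎

Reweighting introduces no new queries. So the bound also holds when strategies are restricted to weighted range queries, weighted cells of marginals, or weighted queries from any other fixed family.

The reweighting in Theorem 2 depends on the workload. If it may be chosen at random, that dependence disappears.

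**Corollary 1 (All queries at once).** *For every strategy $A$ of rank $n$ there is a distribution over reweightings $A'$, each of rank $n$ and with at most $5n$ nonzero rows, such that for every linear query the expected error under $A'$ is at most the error under $A$.*

*Proof.* The error of a query $w$ is $2\Delta_A^2\,wMw^t/\epsilon^2$, where $M=(A^tA)^{-1}$ is the error profile of [11]. Consider the reweightings of rank $n$ that have at most $5n$ nonzero rows and increase no load. Let $\mathcal C$ be the convex hull of their profiles plus the cone of positive semidefinite matrices. It suffices to show that $M\in\mathcal C$.

The set $\mathcal C$ is closed. Indeed, by Carathéodory's theorem each member involves at most $n^2+1$ profiles. Given a convergent sequence in $\mathcal C$, pass to a subsequence along which the mixing probabilities and row weights converge. A profile with positive limiting probability stays bounded, so its limiting strategy has rank $n$. The remaining terms converge in total to a positive semidefinite matrix.

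If $M\notin\mathcal C$, some symmetric $S$ satisfies $\langle S,M\rangle<\inf_{X\in\mathcal C}\langle S,X\rangle$. The infimum is finite, so $S$ is positive semidefinite. Adding a small positive multiple of $I$ preserves the strict inequality, so we may assume $S=W^tW$ with $W$ invertible. This contradicts part 2 of Theorem 2. ∎

The bound $5n$ cannot be replaced by $n$, even for a simple workload. The following is proved in Appendix B.

**Proposition 1 (Square strategies do not suffice).** *Let $W$ consist of the $n$ individual counts together with $\tau$ times their total. If $n$ is large enough, and $\tau$ is large enough in terms of $n$, every optimal strategy for $W$ has more than $n$ queries.*

### 3.3 An efficient pruning procedure

Theorem 2 relies on compactness. With slightly more queries allowed, Lemma 1 permits steps of constant length, and this yields an algorithm. Call a row *live* if it has an entry of absolute value at least $\xi$, a threshold set below.

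> **Program 1: Pruning a strategy**
>
> Given $W$, a supporting $m\times n$ strategy $A$ with $\Delta_A=1$, and $0<\eta\le1$, set $\kappa=\eta/4$ and $\xi=\sqrt{\kappa^3/(mn)}$.
>
> While more than $6n$ rows are live:
>
> 1. Compute $B=WA^+$ and $P=AA^+$.
> 2. Let $V$ be the space of vectors $d$ supported on the live rows with $\sum_i d_i=0$ and with $\sum_i d_i|a_{ij}|=0$ for all $j$.
> 3. Find $d\in V$ as in Lemma 2. Scale it so that $\max_i|d_i|=1/25$ and $\sum_i d_i|b_i|^2\ge0$.
> 4. Replace $A$ by $(I+D)A$.
>
> Output the live rows together with $\kappa I_n$.

**Theorem 3.** *Program 1 stops after $O(m\log(2mn/\eta))$ iterations, each consisting of a pseudo-inverse and an eigenvector computation. Its output has at most $7n$ queries, and its total error is at most $1+\eta$ times that of the input.*

*Proof.* The space $V$ has dimension at least $5n$, so $\|BDP\|^2\le\|BD\|^2/5$. By Lemma 1, $\|B\|$ never increases. The loads never change, so all entries remain at most 1 in absolute value.

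Consider the sum of $\ln\max_j|a_{ij}|$ over the rows that are live at the start. It always lies between $m\ln(\xi/2)$ and $0$. Each iteration changes it by
$$\sum_i\ln(1+d_i)\le\sum_i(d_i-d_i^2/3)\le-1/1875 .$$
This bounds the number of iterations.

At the end, the discarded rows contribute to the product $BA$ a matrix $R$ with $\|R\|^2\le mn\xi^2\|B\|^2=\kappa^3\|B\|^2$. Writing $R=(R/\kappa)(\kappa I_n)$ gives a factorization through the output strategy. It has cost at most $(1+\kappa)\|B\|^2$ and sensitivity at most $1+\kappa$. Finally, $(1+\kappa)^3\le1+\eta$. ∎

## 4. Size and the Rank of the Workload

We now give bounds that do not involve $n$. Let $W$ have rank $k\ge1$. The nonzero vectors $b_i$ of an optimal strategy with sensitivity 1 form a cover of least cost in $\mathbb R^k$. Both proofs compare part of this cover with the cover of a ball from Example 1.

**Theorem 4 (Nearly optimal strategies).** *For $0<\eta<1$, some strategy with at most $\lceil k^2\ln(1/\eta)\rceil+k^2+k$ queries has total error within a factor $1+\eta$ of the optimum.*

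*Proof.* Order the $b_i$ by decreasing length, extend the list by zeros, and let $T_t=\sum_{i>t}|b_i|^2$. All vectors after the first $t$ could be replaced by a cover of the ball of radius $|b_{t+1}|$. By optimality,
$$T_t\le k^2|b_{t+1}|^2=k^2(T_t-T_{t+1}).$$
Hence $T_t\le e^{-t/k^2}\mathrm{Opt}(W)$.

Take $t=\lceil k^2\ln(1/\eta)\rceil$. Keep the first $t+k^2$ vectors, and replace the rest by $k$ vectors covering the ball of radius $|b_{t+k^2}|$. The new vectors cost $k^2|b_{t+k^2}|^2\le T_t\le\eta\,\mathrm{Opt}(W)$. ∎

For exact optimality we must also limit the number of length scales that occur.

**Theorem 5 (Optimal strategies).** *Every optimal strategy uses at most $36k^2\lceil\log_2(21k^{3/2})\rceil$ queries.*

*Proof.* Let $K$ be the convex hull of the $\pm b_i$. By John's theorem [2] there is an ellipsoid $E$ centered at the origin with $E\subseteq K\subseteq\sqrt k\,E$. Let $\sigma_1,\dots,\sigma_k$ be its semi-axes.

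Let $r$ be an integer power of two, and let $m_r$ count the vectors with $r/2<|b_i|\le r$. Call axis $l$ *high* if $\sigma_l\ge3r$, *low* if $\sigma_l\le r/(7k^{3/2})$, and *middle* otherwise. Let $k_r$ be the number of middle axes.

Remove these $m_r$ vectors. Add a cover of the ball of radius $3r$ in the span of the middle axes, and a cover of the ball of radius $3r/(7k)$ in the span of the low axes. The added cost is at most $9k_r^2r^2+9r^2/49$. Let $K'$ be the new hull.

We claim that $K\subseteq K'$. Split a removed vector into its high, middle and low components.

- The high component has length at most $r$, so it lies in $E/3\subseteq K/3$.
- The middle component has length at most $r$, so it lies in $K'/3$.
- Since $K\subseteq\sqrt kE$, the low component has length at most $r/(7k)$, so it lies in $K'/3$.

Every removed vector thus lies in $\frac13K+\frac23K'$. So does every retained vector, since it belongs to both hulls. Therefore $K\subseteq\frac13K+\frac23K'$, and comparing support functions proves the claim.

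By optimality, $m_rr^2/4\le9k_r^2r^2+9r^2/49$. As $m_r$ is an integer, $m_r\le36k_r^2\le36k\,k_r$. Each axis is middle for at most $\lceil\log_2(21k^{3/2})\rceil$ values of $r$. Summing over $r$ completes the proof. ∎

## 5. Workloads That Need Large Strategies

The proof of Theorem 5 suggests a hard workload: about $k^2$ random columns at each of about $\log k$ lengths. The short columns carry a vanishing share of the total error, so a constant-factor error bound cannot show that they need queries of their own. We need a bound with leading constant exactly 1.

### 5.1 A counting inequality

Let $k$ be larger than a suitable absolute constant, let $n\le k^3$, and fix radii $\rho_1,\dots,\rho_n\in(0,1]$. We will draw each column $w_j$ independently and uniformly from the ball of radius $\rho_j$ in $\mathbb R^k$.

**Definition 5.1 (Admissible factorization).** A factorization $W=BA$ is *admissible* if $\Delta_A\le1$, $A$ has $m\le n$ rows, and $\|B\|^2\le2n$. Index $i$ is *long* if $|b_i|>k^{1/8}$, and *short* otherwise. For each column $j$ define
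$$\lambda_j=\sum_{i\text{ long}}|a_{ij}|,\qquad \Psi_j=\frac{C_0}{k}\sum_{i\text{ long}}\psi\Big(\frac{|b_i|^2}{k\rho_j^2}\Big),$$
where $\psi(u)=\min\{u^2,\sqrt u\}$ and $C_0$ is the absolute constant of Lemma 4 in Appendix A.

Here $\lambda_j$ is the load that column $j$ spends on long vectors. The quantity $\Psi_j$ bounds how much volume those vectors can supply at length $\rho_j$.

The next lemma says that a cover takes about as many bits to describe as the random columns it covers. Its proof is in Appendix A.

**Lemma 3 (Counting inequality).** *With probability at least $1/2$, the following holds for every admissible factorization, every $s\in(0,1]$, and every $J\subseteq\{j:\Psi_j\le1/4\}$:*
$$\sum_{i\text{ short}}\ln_+\frac{|b_i|}{s}\ \ge\ \sum_{j\in J}\Big[\ln\frac{\rho_j}{s}+\lambda_j\Big(1-\frac{\rho_j}{4s}\Big)-\Psi_j\Big]-\frac{nk^{-1/5}}{s}.$$

### 5.2 The cost of a missing query

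Set
$$N=\frac{k^2}{48C_0},\qquad \rho_j^2=e^{-j/N},\qquad\rho=\rho_n,$$
and fix a workload $W$ satisfying Lemma 3. The identity strategy asks $n$ queries at cost at most $\sum_j\rho_j^2$. We show that it is nearly optimal, and that each query saved adds about $\rho^2$ to the cost.

**Theorem 6.** *Every admissible factorization of $W$ satisfies*
$$\|B\|^2\ \ge\ \sum_j\rho_j^2+(n-m)\rho^2-6nk^{-1/5}.$$

*Proof.* Let $\nu$ be the measure with density $4s$ on $[\rho,1]$ and an atom of mass $2\rho^2$ at $\rho/e$. For $t\in[\rho,1]$, direct integration gives
$$\int\ln_+\frac ts\,d\nu=t^2+\rho^2,\qquad \int_{s\le t}d\nu=2t^2,\qquad\int_{s\le t}\frac{d\nu}{s}=4(t-\rho)+2e\rho\le6t .$$
For every other $t\ge0$ the first integral is at most $t^2+\rho^2$. For $t>1$ this holds because the density stops at 1. For $t<\rho$ it follows from $\ln u\le u-1$ with $u=t^2/\rho^2$.

Apply Lemma 3 with $J=\{j:\Psi_j\le1/4,\ \rho_j\ge s\}$ and integrate against $\nu$. The left side is at most $\sum_{i\text{ short}}|b_i|^2+m\rho^2$.

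On the right side, take a column with $\Psi_j\le1/4$. The coefficient of $\lambda_j$ is at least $2\rho_j^2-\frac32\rho_j^2\ge0$, so the column contributes at least $\rho_j^2+\rho^2-2\rho_j^2\Psi_j$. A column with $\Psi_j>1/4$ contributes $0$, which is at least $\rho_j^2+\rho^2-8\rho_j^2\Psi_j$. Hence
$$\sum_{i\text{ short}}|b_i|^2+8\sum_j\rho_j^2\Psi_j\ \ge\ \sum_j\rho_j^2+(n-m)\rho^2-6nk^{-1/5}.\tag{1}$$

It remains to charge the second sum to the long vectors. We have $\rho_j^2\le2N(\rho_j^2-\rho_{j+1}^2)$, and $\psi(X/u)$ decreases in $u$. So for any $X>0$,
$$\sum_j\rho_j^2\,\psi(X/\rho_j^2)\le2N\int_0^\infty\psi(X/u)\,du=6NX .$$
Taking $X=|b_i|^2/k$ for each long $i$ gives
$$8\sum_j\rho_j^2\Psi_j\le\frac{48C_0N}{k^2}\sum_{i\text{ long}}|b_i|^2=\sum_{i\text{ long}}|b_i|^2 .$$
Substituting this in (1) proves the theorem. ∎

*Proof of the lower bound in Theorem 1.* For bounded $k$ the claimed bound is a constant, so assume that $k$ is large. Then $\gamma=\eta+6k^{-1/5}$ is at most $0.6$. Construct the workload above with
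$$n'=\min\Big\{n,\ \big\lfloor\tfrac N2\ln(1/\gamma)\big\rfloor\Big\}$$
columns, so that $\rho^2\ge\sqrt\gamma$. Padding it to $n$ columns with zeros does not change its covers.

Take a strategy with $m$ queries whose error is within a factor $1+\eta$ of the optimum. We show that $m\ge n'/5$, and may assume $m\le n'$. The strategy gives a factorization with $\Delta_A\le1$ and
$$\|B\|^2\le(1+\eta)\sum_j\rho_j^2\le\sum_j\rho_j^2+\eta n'.$$
This factorization is admissible, so Theorem 6 yields $(n'-m)\rho^2\le\gamma n'$. Therefore $m\ge(1-\sqrt\gamma)\,n'\ge n'/5$.

Finally, let $M=\min\{k,1/\eta\}$. Since $\gamma\le\min\{0.6,\,7M^{-1/5}\}$, we have $\ln(1/\gamma)=\Omega(\log M)$. Thus $n'=\Omega(\min\{n,k^2\log M\})$. ∎

## 6. Related Work

The matrix mechanism was introduced in [11] and developed further in [13]. That duplicate queries waste sensitivity was observed in [11], and the removal of redundant queries is discussed in [12]. Theorem 2 extends this observation to every strategy using more than $5n$ queries, whether or not any two of them are similar. We know of no earlier subquadratic bound on the size of an optimal strategy, and of no earlier bound in terms of rank alone.

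The factorized objective of Section 2 is that of the low-rank mechanism of Yuan et al. [20], which takes the inner dimension as a parameter. Theorem 1 shows that an inner dimension proportional to the rank can be far too small. HDMM [15] searches over the identity plus a chosen number of further queries, and Theorem 2 supports its use of linear-size strategies.

Recent work on prefix sums proves error lower bounds that allow arbitrary inner dimension [5, 14], and bounds the inner dimension for $2\times2$ examples [1]. Hardt and Talwar [9] study random workloads for general private mechanisms, which can be much more accurate on them than the matrix mechanism. Our results concern the matrix mechanism only.

In experimental design, Carathéodory's theorem gives optimal designs with $O(n^2)$ support points [17], and the same reasoning applies to strategies. Spectral sparsification [4, 7] reduces this to $O(n/\eta^2)$ at the price of a factor $1+\eta$. Our bound is lossless because loads are linear in the row weights while $A^tA$ is quadratic in them. Second-order conditions have been used in a similar spirit to bound the support of local minima under concave penalties [6]. Program 1 resembles sparsification by a walk in a constrained subspace, as in Lau, Wang and Zhou [10].

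Our lower bound follows Gluskin's method of combining volume estimates with a union bound [8]. Bounding the volume of a convex hull through its polar and Šidák's inequality is also a known technique; see Ball and Pajor [3]. What we add is a count with sharp constants at every accuracy, and its integration across scales in Theorem 6.

## 7. Conclusion

Under $\epsilon$-differential privacy, an optimal strategy for the matrix mechanism has $\Theta(\min\{n,k^2\log k\})$ queries in the worst case. It never uses more than $5n$, and any larger strategy can be pruned to that size without loss.

We have not determined the best constant in the linear bound, beyond showing that $n$ queries do not always suffice. Our hard workloads have real coefficients, and we do not know whether the logarithm is needed for workloads of 0-1 queries. We also do not know whether the randomization in Corollary 1 is necessary.

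## Appendix A. Proof of the Counting Inequality

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^k$, with $k$ large. We use three classical results.

- **Šidák's inequality** [19]. For a centered Gaussian vector $G$, the probability of an intersection of slabs $\{|\langle G,v_i\rangle|\le t_i\}$ is at least the product of their probabilities.
- **The Blaschke–Santaló inequality** [2]. An origin-symmetric convex body $L$ and its polar $L^\circ$ satisfy $\mathrm{vol}(L)\,\mathrm{vol}(L^\circ)\le\mathrm{vol}(\mathbb B)^2$.
- **Rogers' covering bound** [18]. For an absolute constant $C$ and $k\ge9$, the ball $t\mathbb B$ lies in a union of at most $Ck^{5/2}\max\{1,t/s\}^k$ balls of radius $s$.

### A.1 The volume supplied by long vectors

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Let $L$ be the convex hull of $\mathbb B$ and $\pm4v_1,\dots,\pm4v_h$. If $\Psi=\frac{C_0}k\sum_i\psi(|v_i|^2/k)$ is at most $1/4$, then $\mathrm{vol}(L)\le2e^{k\Psi}\mathrm{vol}(\mathbb B)$.*

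*Proof.* We have $L^\circ=\mathbb B\cap S$, where $S=\{y:|\langle y,v_i\rangle|\le1/4\text{ for all }i\}$.

Let $g$ be a standard normal variable. The function $-\ln\Pr[|g|\le1/(8\sqrt u)]$ is continuous for $u>0$, vanishes faster than any power as $u\to0$, and grows logarithmically as $u\to\infty$. It is therefore at most $C_0\psi(u)$ for some absolute $C_0$. For $G\sim N(0,4I/k)$, Šidák's inequality now gives $\Pr[G\in S]\ge e^{-k\Psi}$.

The Chernoff bound gives $\Pr[|G|<1]\le(e^{3/4}/4)^{k/2}\le e^{-0.3k}$. If $G\in S$ and $|G|\ge1$, the segment from $0$ to $G/|G|$ lies in $L^\circ$. The direction of $G$ is uniform, so
$$\frac{\mathrm{vol}(L^\circ)}{\mathrm{vol}(\mathbb B)}\ge e^{-k\Psi}-e^{-0.3k}\ge\tfrac12e^{-k\Psi}.$$
Now apply the Blaschke–Santaló inequality. ∎

### A.2 Proof of Lemma 3

**Descriptions.** For each pair $t,s'$, fix a covering of $t\mathbb B$ by balls of radius $s'$ as in Rogers' bound, keeping only balls that meet $t\mathbb B$. A *description* consists of the following data.

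1. A number $m\le n$, a set of at most $2nk^{-1/4}$ indices in $\{1,\dots,m\}$ marked long, a set $J\subseteq\{1,\dots,n\}$, and $s'\in\{1/k,2/k,\dots,1\}$.
2. For each short $i$, a positive multiple $t_i\le k^{1/8}+1$ of $1/k$, and a center $c_i$ from the covering of $t_i\mathbb B$ by balls of radius $s'$.
3. For each long $i$, a vector $b_i'\in k^{-1}\mathbb Z^k$ of length at most $\sqrt{2n}$.
4. For each $j$, a positive multiple $r_j\le2$ of $1/k$, and an average $z_j$ of $\ell=\lceil k^{3/4}\rceil$ members of $\{0\}\cup\{\pm c_i\}$, with repetition allowed.

Give the description the weight $\omega=\prod_{i\text{ short}}\max\{1,t_i/s'\}^{-k}$, and let $Z$ be the sum of all weights.

To bound $Z$, recall that $n\le k^3$. Item 1 has at most $nk4^n$ choices. By Rogers' bound, the total weight of the choices in item 2 is $k^{O(n)}$. Item 3 has $e^{O(k\ln k)}$ choices per long index, and item 4 has at most $2k(2n+1)^\ell$ choices per column. Hence
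$$\ln(2Z)=O(nk^{3/4}\ln k).$$

**The union bound.** Let $L_j$ be the convex hull of $\mathbb B$ and the vectors $\pm4b_i'/\rho_j$. The description *fits* $W$ if $w_j\in z_j+r_jL_j$ for all $j\in J$. The columns are independent, so a fixed description fits with probability at most
$$p=\prod_{j\in J}\Big(\frac{r_j}{\rho_j}\Big)^k\frac{\mathrm{vol}(L_j)}{\mathrm{vol}(\mathbb B)} .$$
By the union bound, with probability at least $1/2$ every description that fits has $p>\omega/(2Z)$. Fix such a $W$.

**Describing a factorization.** Take an admissible factorization, and take $s$ and $J$ as in the lemma. Since $\|B\|^2\le2n$, at most $2nk^{-1/4}$ indices are long.

Round $s$ and each short length $|b_i|$ up to positive multiples $s'$ and $t_i$ of $1/k$. Choose $c_i$ within distance $s'$ of $b_i$. For long $i$, obtain $b_i'$ by rounding each coordinate of $b_i$ toward zero. Then $|b_i'-b_i|\le k^{-1/2}$ and $|b_i'|\le|b_i|$. Since $\psi$ is increasing, Lemma 4 gives $\mathrm{vol}(L_j)\le2e^{k\Psi_j}\mathrm{vol}(\mathbb B)$ for $j\in J$.

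We choose $z_j$ by Maurey's sampling argument [16]. The vector $\sum_{i\text{ short}}a_{ij}c_i$ is the mean of a random member of $\{0\}\cup\{\pm c_i\}$. Computing the variance shows that some average $z_j$ of $\ell$ samples is within $\max_i|c_i|/\sqrt\ell=O(k^{-1/4})$ of this mean.

The short coefficients of column $j$ have absolute sum at most $1-\lambda_j$. Therefore $w_j-z_j$ is the sum of $\sum_{i\text{ long}}a_{ij}b_i'$ and a vector of length at most $(1-\lambda_j)s+O(k^{-1/4})$. The first summand lies in $(\lambda_j\rho_j/4)L_j$, and $\mathbb B\subseteq L_j$. So the description fits with
$$r_j=\lambda_j\rho_j/4+(1-\lambda_j)s+O(k^{-1/4}).$$

**The inequality.** Taking logarithms in $p>\omega/(2Z)$ and dividing by $k$ gives
$$\sum_{i\text{ short}}\ln_+\frac{t_i}{s'}\ge\sum_{j\in J}\Big[\ln\frac{\rho_j}{r_j}-\Psi_j\Big]-O(nk^{-1/4}\ln k).$$
On the left, $\ln_+(t_i/s')\le\ln_+(|b_i|/s)+1/(ks)$. On the right,
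$$\ln r_j\le\ln s+\frac{r_j}s-1=\ln s-\lambda_j\Big(1-\frac{\rho_j}{4s}\Big)+\frac{O(k^{-1/4})}s .$$
The error terms total $O(nk^{-1/4}\ln k)/s$, which is at most $nk^{-1/5}/s$ for large $k$. ∎

## Appendix B. Square Strategies

Here we prove Proposition 1. Let $\mathbf 1$ be the all-ones vector and let $\Pi=I-\mathbf 1\mathbf 1^t/n$.

**Lemma 5.** *Let $n$ be large, and let $C$ be an $(n-1)\times n$ matrix with $\Delta_C\le1$. If $RC\Pi=\Pi$, then $\|R\|^2\ge n-1+1/n$.*

*Proof.* Suppose this fails for arbitrarily large $n$. The matrix $C\Pi$ has $n-1$ positive singular values $\sigma_i$. They satisfy $\sum_i\sigma_i^{-2}\le\|R\|^2$ and $\sum_i\sigma_i^2=\|C\|^2-|C\mathbf 1|^2/n$. Hence
$$(n-\|C\|^2)+\frac{|C\mathbf 1|^2}n+\sum_i(\sigma_i-\sigma_i^{-1})^2\le1+\frac1n .\tag{2}$$
All three terms are nonnegative. In particular every $\sigma_i\ge1/2$, so every row of $C$ has length at least $1/2$.

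Form $\bar C$ by replacing a largest entry in absolute value of each column by its sign ($+1$ if it is zero), and all other entries by zero. A column $c$ satisfies $|c|^2\le\|c\|_\infty$, so it moves by at most $2(1-|c|^2)$ in $L_1$. The entries of $C-\bar C$ thus have absolute sum at most $2(n-\|C\|^2)\le4$.

It follows that $\bar C$ has at most 8 zero rows. It has $n$ nonzero entries in $n-1$ rows. So at least $n-18$ rows have exactly one nonzero entry, and some row has between 2 and 10.

Consequently $|C\mathbf 1|\ge\sqrt{n-18}-4$, and the middle term of (2) is at least $1-o(1)$. The other two terms are then $o(1)$. Thus $\|C-\bar C\|=o(1)$, and every row of $C\Pi$ has length $1+o(1)$. But the row of $\bar C$ with between 2 and 10 nonzero entries gives a row of $C\Pi$ of length at least $\sqrt2-o(1)$, a contradiction. ∎

*Proof of Proposition 1.* Fix $n$ as in Lemma 5. Up to an isometry, the columns of $W$ are $(\Pi e_j,T)$, where $T^2=\tau^2+1/n$. We let $T\to\infty$.

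For $0<\alpha<1$, the $n+1$ vectors $(0,T/(1-\alpha))$ and $(\Pi e_j/\alpha,0)$ form a cover. Optimizing over $\alpha$ gives
$$\mathrm{Opt}(W)\le\big(T^{2/3}+(n-1)^{1/3}\big)^3=T^2+(3+o(1))(n-1)^{1/3}T^{4/3}.\tag{3}$$

Since $W$ has rank $n$, a cover needs at least $n$ vectors. Suppose an optimal cover has exactly $n$, say $(u_i,h_i)$, ordered and signed so that $h_n\ge|h_i|$ for all $i$. Then $h_n\ge T$. By (3), all $|u_i|$, and all $|h_i|$ with $i<n$, are $O(T^{2/3})$.

Let $A'$ consist of the first $n-1$ rows of the corresponding strategy, and now let $\alpha=\Delta_{A'}$. A column of load $\alpha$ in $A'$ gives $T\le(1-\alpha)h_n+\alpha\,O(T^{2/3})$. Hence
$$h_n^2\ge T^2+(2-o(1))\,\alpha T^2 .$$

The linear map $(u,h)\mapsto u-hu_n/h_n$ sends the last vector to zero and has norm $1+o(1)$. Let the columns of $R$ be the images of the other vectors. Then $RA'=\Pi-(T/h_n)u_n\mathbf 1^t$, so $RA'\Pi=\Pi$. By Lemma 5 applied to $A'/\alpha$, the first $n-1$ vectors cost at least $(1-o(1))v/\alpha^2$, where $v=n-1+1/n$.

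By the inequality of arithmetic and geometric means, the total cost is at least
$$T^2+(1-o(1))\Big(2\alpha T^2+\frac v{\alpha^2}\Big)\ge T^2+(3-o(1))\,v^{1/3}T^{4/3}.$$
Since $v>n-1$, this contradicts (3) for large $T$. ∎
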